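# A Short Convergence Proof for Timestamp-Aligned Asynchronous Aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Timestamp-aligned asynchronous aggregation updates a federated model with a weighted average of stale client gradients. Wang et al. bound its average squared gradient norm through a derivation of 25 displays. In this paper, we prove that bound in six displays, with no auxiliary lemma, by treating the whole training run as one vector. We use their six assumptions as their proof uses them: $L$-Lipschitz gradients, bounded-variance noise centered given the current model and weight, and bounded heterogeneity, staleness, weights and second moments. For $K$ clients and step sizes up to $1/(2L)$, the constants are $C_0=2$ and $C=K(1+L^2)$, even if the clients' noises are correlated. An example shows that the linear growth in $K$ is unavoidable.**

***Index Terms*—Federated learning, asynchronous aggregation, nonconvex convergence, stale gradients.**

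## I. Introduction

Asynchronous Federated Learning (FL) lets a server train a model without waiting for its slowest clients. This suits Sparse Mobile CrowdSensing, where users report data on irregular schedules. For that setting, Wang et al. [1] designed the FLAMF system, whose server weights each update by the timestamps that it covers. Their main theoretical result [1, Theorem 3] bounds the average squared gradient norm by four terms, which account for initialization, noise, heterogeneity and staleness.

The bound is easy to state, but its proof runs from (41) to (65) of [1]. Shortening it raises three questions.

1) *Must each error be estimated twice?* In [1], heterogeneity and staleness enter once through an inner product and again through the second moment of the update.

2) *Does each weighted average need its own argument?* The update, the noise and the heterogeneity are bounded in three different ways, one of which tacitly requires uncorrelated clients.

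3) *Must the delay window be squared out?* Doing so produces nested sums over rounds and clients.

In this paper, we answer no to all three. **1)** The usual polarization identity cancels the second moment of the noise-free update, so each error appears once. **2)** One convexity inequality bounds all three averages. **3)** In the mean-square norm of the whole run, a time shift does not increase length, so the triangle inequality handles staleness. Our contributions are the following.

- We give a short, self-contained proof of the bound in [1, Theorem 3], for Lipschitz gradients and noise centered given the current model and weight. It lowers $C_0$ from $4$ to $2$ and raises the admissible step size from $1/(12L)$ to $1/(2L)$.
- We read two variants off the same proof. With deterministic weights and uncorrelated noise, $K$ affects only the heterogeneity term. With noise centered only given the stale model and weight, the bound holds with a constant and a step-size limit that depend on the staleness.
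- We show by examples that the constant must depend on $K$, that in the second variant it must depend on the staleness, and that one-sided smoothness is not enough.

Section II reviews earlier arguments, and Section III states the problem. Section IV sets up the method, and Section V contains the proofs. Section VI compares the proofs and gives the examples. Section VII concludes.

## II. Related Work

### A. Convergence With Biased and Stale Gradients

Summing the smoothness inequality is the standard route to nonconvex gradient bounds [2]. Lian et al. [3] combine it with polarization for asynchronous Stochastic Gradient Descent (SGD). Nguyen et al. [4] analyze buffered asynchronous aggregation with bounded gradients, and Toghani and Uribe [5] remove the gradient bound. These two works allow local steps but rely on uniform client participation. Mishchenko et al. [6] use virtual iterates for arbitrary delays and obtain a residual heterogeneity error. Chang et al. [7] separate the update error into noise, bias and delay.

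The closest argument to ours is that of Ajalloeian and Stich [8, Lemma 2] for biased SGD. Its bias assumption involves only the current iterate and, as they note, does not cover delayed gradients. Jiang et al. [9, Lemma 1] state a related inequality summed over the run. Our polarization step is the one used in this line of work, and we claim no novelty for it.

### B. Norms on Whole Trajectories

Control theory treats a delay as a bounded operator on a space of signals, as in Kao and Lincoln [10] and Fridman and Shaked [11]. Nedić et al. [12] use norms on entire sequences in distributed optimization. We borrow this viewpoint. Our part is to combine it with polarization and a single averaging bound, which together suffice for the theorem of [1].

## III. Problem Definition

### A. Problem Description

There are $K$ clients with differentiable losses $f_k$ on a Euclidean space, whose norm and inner product are written $|x|$ and $x\cdot y$. The objective $f=\frac1K\sum_k f_k$ has a finite infimum $f^\star$. From a fixed $w_0$, the server iterates

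$$w_{t+1}=w_t-\eta\sum_{k\in\mathcal A_t}W_k^{(t)}g_k^{(t)}. \tag{1}$$

Here $\mathcal A_t$ is the set of active clients, and $g_k^{(t)}$ is a stochastic gradient computed at $w_{t_k}$, where $0\le t_k\le t$. Its noise is $\xi_k^{(t)}=g_k^{(t)}-\nabla f_k(w_{t_k})$.

For an inactive client, we set $W_k^{(t)}$, $g_k^{(t)}$ and $\xi_k^{(t)}$ to zero and put $t_k=t$. Active sets, weights and delays may be random. We write $\Delta=f(w_0)-f^\star$, and abbreviate the $S_{\max}$ and $A_{\max}$ of [1] to $S$ and $A$.

### B. Problem Formulation

The following conditions are assumed for all $k$ and $t$. They correspond, in order, to Definitions 3–8 of [1].

*Definition 1: (Smoothness).* $\nabla f_k$ is $L$-Lipschitz, with $L>0$. In particular, $f_k(y)\le f_k(x)+\nabla f_k(x)\cdot(y-x)+\frac L2|y-x|^2$ for all $x,y$.

*Definition 2: (Centered noise of bounded variance).* $\mathbb E[\xi_k^{(t)}\mid w_t,W_k^{(t)}]=0$ and $\mathbb E|\xi_k^{(t)}|^2\le\sigma^2$.

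*Definition 3: (Heterogeneity).* $\frac1K\sum_k|\nabla f_k(w)-\nabla f(w)|^2\le\zeta^2$ for all $w$.

*Definition 4: (Staleness).* $t-t_k\le S$.

*Definition 5: (Weights).* $\sum_kW_k^{(t)}=1$ and $0\le W_k^{(t)}\le A$.

*Definition 6: (Second moment).* $\mathbb E|g_k^{(t)}|^2\le G^2$.

The first two conditions follow the proof in [1], which uses more than its printed definitions say.

- The printed smoothness condition is only the quadratic upper bound, but [1, (49)] invokes Lipschitz gradients.
- The printed unbiasedness conditions on $w_{t_k}$, but [1, (42)] uses $\mathbb E[\nabla f(w_t)\cdot\sum_kW_k^{(t)}\xi_k^{(t)}]=0$. This identity is also our only use of centering.

Corollary 2 covers the printed unbiasedness. Example 3 shows that the printed smoothness condition alone is insufficient.

**Problem** [1, Theorem 3]: Find $\eta_0,C_0,C>0$ such that, for $0<\eta\le\eta_0$ and $T\ge1$,

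$$\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla f(w_t)|^2\le\frac{C_0\Delta}{\eta T}+C\left(\eta A\sigma^2+A\zeta^2+\eta^2S^2G^2\right). \tag{2}$$

We take $A\le1$ and $S$ an integer. This loses nothing, because passing to $\min\{A,1\}$ and $\lfloor S\rfloor$ preserves the assumptions and does not increase the right side of (2).

## IV. Methodology

Fix $T$. For sequences $x=(x_0,\dots,x_{T-1})$ of square-integrable random vectors or scalars, define

$$\langle x,y\rangle=\frac1T\sum_{t=0}^{T-1}\mathbb E[x_t\cdot y_t],\qquad \|x\|^2=\langle x,x\rangle. \tag{3}$$

Terms with negative index are zero. Thus, for $j\ge0$, the shifted sequence $(x_{t-j})_t$ has norm at most $\|x\|$.

Table I lists the four sequences that we use. The left side of (2) is $\|a\|^2$, and (1) reads $w_{t+1}=w_t-\eta d_t$.

**TABLE I. Main Notation**

| Symbol | Definition | Meaning |
|---|---|---|
| $a_t$ | $\nabla f(w_t)$ | True gradient |
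| $d_t$ | $\sum_kW_k^{(t)}g_k^{(t)}$ | Update |
| $m_t$ | $\sum_kW_k^{(t)}\nabla f_k(w_{t_k})$ | Noise-free update |
| $h_t$ | $\sum_kW_k^{(t)}(\nabla f_k(w_t)-a_t)$ | Heterogeneity error |

## V. Theoretical Analysis

### A. Convergence Analysis

**Theorem 1:** *(Convergence bound).* Under Definitions 1–6, for $0<\eta\le1/(2L)$ and $T\ge1$,

$$\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla f(w_t)|^2\le\frac{2\Delta}{\eta T}+KA\left[2L\eta\sigma^2+(\zeta+L\eta SG)^2\right]. \tag{4}$$

In particular, (2) holds with $C_0=2$ and $C=K(1+L^2)$.

*Proof:* *Averaging.* By convexity and Definition 5, any vectors $x_1,\dots,x_K$ satisfy

$$\Big|\sum_kW_k^{(t)}x_k\Big|^2\le\sum_kW_k^{(t)}|x_k|^2\le A\sum_k|x_k|^2. \tag{5}$$

Take $x_k$ to be $g_k^{(t)}$, $\xi_k^{(t)}$ and $\nabla f_k(w_t)-a_t$ in turn. Definitions 6, 2 and 3 give

$$\|d\|^2\le KAG^2,\qquad\|d-m\|^2\le KA\sigma^2,\qquad\|h\|^2\le KA\zeta^2. \tag{6}$$

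Hence $d_t$, $m_t$ and $w_t$ are square-integrable. So is $a_t$, because $\nabla f$ is Lipschitz.

*Descent.* Definition 1 gives $f(w_{t+1})\le f(w_t)-\eta\,a_t\cdot d_t+\frac{L\eta^2}2|d_t|^2$. Sum over $t<T$, use $f(w_T)\ge f^\star$, and take expectations:

$$2\langle a,d\rangle\le\frac{2\Delta}{\eta T}+L\eta\|d\|^2. \tag{7}$$

By Definition 2, $\langle a,d\rangle=\langle a,m\rangle$. Since $\|d\|^2\le2\|m\|^2+2\|d-m\|^2$ and $2L\eta\le1$, it follows that

$$\|a\|^2-\|m-a\|^2=2\langle a,m\rangle-\|m\|^2\le\frac{2\Delta}{\eta T}+2L\eta\|d-m\|^2. \tag{8}$$

*Staleness.* By Definition 4, every client has $|w_{t_k}-w_t|\le\eta\sum_{j=1}^S|d_{t-j}|$. Definitions 1 and 5 then give

$$|m_t-a_t|=\Big|h_t+\sum_kW_k^{(t)}\big(\nabla f_k(w_{t_k})-\nabla f_k(w_t)\big)\Big|\le|h_t|+L\eta\sum_{j=1}^S|d_{t-j}|. \tag{9}$$

Shifts do not increase the norm (3), so its triangle inequality yields

$$\|m-a\|\le\|h\|+L\eta S\|d\|. \tag{10}$$

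Substituting (10) and (6) into (8) proves (4). To obtain (2), use $A\le1$, $2L\le1+L^2$ and $(\zeta+L\eta SG)^2\le(1+L^2)(\zeta^2+\eta^2S^2G^2)$. □

This completes the proof of the main theorem. It depends on nothing below.

### B. Uncorrelated Clients

The estimate [1, (58)] treats the weights as deterministic and the clients' noises as uncorrelated. Under these conditions, $K$ disappears from the noise and staleness terms.

**Corollary 1:** *(Uncorrelated noise).* In the setting of Theorem 1, suppose that the weights are deterministic and that $\mathbb E[\xi_k^{(t)}\cdot\xi_l^{(t)}]=0$ for $k\ne l$. Then

$$\|a\|^2\le\frac{2\Delta}{\eta T}+2L\eta A\sigma^2+\left(\sqrt{KA-1}\,\zeta+L\eta SG\right)^2. \tag{11}$$

*Proof:* Only (6) changes. The first inequality of (5) gives $\|d\|\le G$. Since $\sum_k(W_k^{(t)})^2\le A$, expanding the square gives $\|d-m\|^2\le A\sigma^2$.

The vectors $\nabla f_k(w_t)-a_t$ sum to zero, so we may replace $W_k^{(t)}$ by $W_k^{(t)}-1/K$ in $h_t$. Cauchy–Schwarz then gives

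$$|h_t|^2\le K\zeta^2\sum_k\big(W_k^{(t)}-1/K\big)^2\le(KA-1)\zeta^2.$$

Insert these three bounds in (8) and (10). □

Centering the weights is the device behind the chi-square bound on objective inconsistency in [13].

### C. Noise Centered at the Stale Model

For deterministic weights, the centering hypothesis below is the one printed in [1, (38)]. We compare the current gradient with an earlier one, as is customary for dependent noise [14].

**Corollary 2:** *(Stale centering).* Assume Definitions 1–6, with the centering in Definition 2 replaced by $\mathbb E[\xi_k^{(t)}\mid w_{t_k},W_k^{(t)}]=0$. For $0<\eta\le1/(2L(S+1))$, the bound (4) holds with $2L\eta\sigma^2$ replaced by $(3S+2)L\eta\sigma^2$. Hence (2) holds with $C_0=2$ and $C=K(1+L^2)(1+3S/2)$.

*Proof:* Relations (6), (7) and (10) did not use centering. The new hypothesis gives $\mathbb E[W_k^{(t)}\nabla f(w_{t_k})\cdot\xi_k^{(t)}]=0$. By the bound on $|w_{t_k}-w_t|$ and $2xy\le x^2+y^2$,

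$$\begin{aligned}2\,\mathbb E[a_t\cdot(m_t-d_t)]&=2\sum_k\mathbb E\big[W_k^{(t)}(\nabla f(w_{t_k})-a_t)\cdot\xi_k^{(t)}\big]\\&\le L\eta\sum_{j=1}^S\mathbb E\Big[|d_{t-j}|^2+\sum_kW_k^{(t)}|\xi_k^{(t)}|^2\Big].\end{aligned}$$

Average over $t$ and add (7):

$$2\langle a,m\rangle\le\frac{2\Delta}{\eta T}+(S+1)L\eta\|d\|^2+SL\eta KA\sigma^2.$$

Since $2(S+1)L\eta\le1$, the middle term is at most $\|m\|^2+2(S+1)L\eta KA\sigma^2$. Thus the left side of (8) is at most $2\Delta/(\eta T)+(3S+2)L\eta KA\sigma^2$. Conclude with (10) and (6) as before. □

## VI. Evaluation

### A. Comparison With Earlier Proofs

Table II matches each part of the proof in [1] with its replacement.

**TABLE II. Steps of the Two Proofs**

| Task | Displays in [1] | Displays here |
|---|---|---|
| Descent | (41)–(48) | (7), (8) |
| Staleness | (49)–(52), (54) | (9), (10) |
| Weighted averages | (53), (55), (56) | (5), (6) |
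| Expanding the update into its errors | (57)–(59) | Not needed |
| Collecting and summing a recursion | (60)–(65) | Not needed |

We know of no other published proof of this statement. The shortest alternative that we know would adapt the lemma of [8] to random biases and add a drift estimate in the style of [3], [4]. That route shares our polarization step, so our gain over it is smaller than our gain over [1]. It still contains three steps that we avoid:

- a conditional bias–variance decomposition, which needs the noise to be orthogonal to $m_t$;
- a separate variance computation across clients, which needs uncorrelated noise;
- a Cauchy–Schwarz expansion of the squared delay window.

### B. Ablation of the Assumptions

All three examples are one-dimensional and have $L=1$.

**Example 1:** *($C$ must grow linearly in $K$).* Fix $1\le n<K$. Let $f_k(w)=w^2/2+c_kw$, with $c_k=-1$ for $k\le n$ and $c_k=n/(K-n)$ otherwise. Then $f(w)=w^2/2$ and $\zeta^2=n/(K-n)$. In every round, the first $n$ clients send exact, undelayed gradients with weight $A=1/n$, so $\sigma=S=0$.

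From $w_0=1$, all active gradients vanish and the model never moves. The left side of (2) therefore equals $1$. Letting $T\to\infty$ forces $C\ge K-n$, which is $K-1$ for $n=1$. Theorem 1 gives $C=2K$. Moreover, $(KA-1)\zeta^2=1$, so the heterogeneity term in (11) is attained exactly.

This example has two consequences for [1]. First, its estimate (56) omits a factor $K$, which its constant $C$ must absorb. Second, the convergence asserted in its Theorem 3 has to mean the bound (2), since the iterates need not approach a stationary point.

**Example 2:** *(Under stale centering, $C$ must grow linearly in $S$).* Let $K=A=1$, $\zeta=0$, $f(w)=w^2/2$ and $w_0=0$. Put $B=S+1\ge2$, take any $0<\eta\le B^{-2}$, and set $\gamma=\eta B\le1/2$. For $nB\le t<(n+1)B$, let $t_1=nB$ and $g_1^{(t)}=w_{nB}+\varepsilon_n$, where the $\varepsilon_n$ are independent fair signs. The centering of Corollary 2 holds, and $\sigma=1$.

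The moments $v_n=\mathbb E w_{nB}^2$ satisfy $v_{n+1}=(1-\gamma)^2v_n+\gamma^2$. They increase to $\gamma/(2-\gamma)\le1$, so $G^2=2$ is admissible. Within block $n$, we have $\mathbb E w_t^2\ge(1-\gamma)^2v_n\ge v_n/4$.

As $T\to\infty$, the left side of (2) thus has lower limit at least $\eta B/8$. Since $\Delta=0$, the right side is $C(\eta+2\eta^2S^2)\le3C\eta$. Hence $C\ge(S+1)/24$, however small $\eta_0$ is.

**Example 3:** *(The quadratic upper bound alone is insufficient).* Let $K=A=1$ and $\zeta=0$. Given $\eta>0$, let $f$ be an even function with

$$f'(x)=\begin{cases}-2x/\eta,&0\le x\le\eta/2,\\ \min\{0,\;x-\eta/2-1\},&x\ge\eta/2.\end{cases}$$

The derivative is continuous and all its slopes are at most $1$, so the quadratic upper bound holds with $L=1$. Start at $w_0=\eta/2$, where $\Delta=1/2$. Use $g_1^{(0)}=f'(w_0)\pm2$ with a fair sign, and $g_1^{(t)}=f'(w_{t-1})$ for $t\ge1$. Definitions 2–6 hold with $\sigma=2$, $S=1$ and $G=3$.

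With probability $1/2$, we have $w_t=(-1)^t\eta/2$ and $|f'(w_t)|=1$ for all $t$. Letting $T\to\infty$ in (2) would give $1/2\le C(4\eta+9\eta^2)$. This fails for small $\eta$ whenever $C$ is determined by $K,L,\sigma,\zeta,S,A$ and $G$.

## VII. Conclusion

Under the six assumptions as they are used in [1], the convergence bound for timestamp-aligned asynchronous aggregation follows from one averaging inequality, one summed descent inequality and the triangle inequality for shifted sequences. The proof needs no independence across clients. For $\eta\le1/(2L)$ it gives $C_0=2$ and $C=K(1+L^2)$, and the linear order in $K$ cannot be improved.
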